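# MATCHINGS UNDER WHICH BEST REPLIES FROM A RANDOM START SELECT THE POTENTIAL MAXIMIZER

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite population is repeatedly matched to play a finite $n$-player potential game. Initial actions are drawn independently from fixed distributions with full support. Players then revise by myopic best reply, one at a time and in random order. Nobody makes mistakes and nobody is committed to an action. We construct a sequence of weighted matchings, depending only on $n$, such that in every game whose potential has a unique maximizer, the probability that the whole population ends up playing that maximizer tends to one. No strategic complementarity is assumed.

These populations are very large. Suppose instead that initial actions are uniform, and that it is enough to come within $\varepsilon$ of the maximal (normalized) potential with probability $1-\varepsilon$. Then population size and expected time can be polynomial in $n$, the number of action profiles, $1/\varepsilon$, and the inverse of the gap between the best and the second-best profile. With an exponentially large population, the approximate result holds for all potential games of a given size, with no assumption on the gap or on uniqueness.

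## 1 Introduction

The theory of learning in potential games is usually developed in two steps. One first shows that myopic adjustment leads to some equilibrium. One then perturbs behaviour to single out a particular equilibrium, as in Kandori, Mailath and Rob (1993), Young (1993) and Blume (1993).

Ianni (1998) takes both steps for an arbitrary pattern of matching among the members of a finite population. Best replies lead to a correlated equilibrium of the underlying game, which is a local maximizer of the average potential and depends on the initial condition. Logit mistakes then select the global maximizer. She closes by observing that mistakes are hard to motivate, that the selection may depend on how they are specified, and that the theory needs to reach beyond coordination games. This raises the question of whether the second step is needed. Since her framework allows any matching, can the matching do the selecting?

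For $2\times2$ coordination games it can. Building on the local interaction models of Ellison (1993) and Blume (1995), Lee and Valentinyi (2000) show that best replies on a large lattice lead from a random start to the risk-dominant equilibrium. Theirs is the closest result to ours. Morris (2000) studies contagion on general networks, and Oyama and Takahashi (2015) show that monotone potential maximizers are contagious in supermodular games. These arguments use monotonicity: the spread of an action makes others more willing to follow. A general potential game has no such order. The boundary between a better and a worse convention may be held in place by a third action, and this is one way in which correlated equilibria arise. Selection results that cover all potential games rely instead on additional features of behaviour, such as mistakes or the perfect foresight of Hofbauer and Sorger (1999).

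We obtain three results. In each, all players follow the same best-reply rule, and the matching is fixed before the payoffs are known.

1. Given a bound on the size of the game and an $\varepsilon>0$, one matching brings a uniformly random start to within $\varepsilon$ of the maximal potential, with probability at least $1-\varepsilon$, in every potential game (Theorem 1). The number of revisions per player is polynomial, but the population is exponential in the number of action profiles.
2. If the maximizer is unique and a lower bound on its advantage is given, a population of polynomial size suffices (Theorem 2).
3. Along a single sequence of matchings, *every* player ends up at the maximizer with probability tending to one. This holds in every potential game with a unique maximizer and for every random start with full support (Theorem 3 and Corollary 1). It is the main result. The populations it uses grow at a doubly exponential rate.

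Section 3 contains the tool common to all three, an inequality that bounds the shortfall of the population by the regrets of its members. Its proof compares a profile with a translate of itself. That idea is borrowed from global games (Frankel, Morris and Pauzner (2003)) and from spatially coupled codes (Kudekar, Richardson and Urbanke (2011); Yedla, Jian, Nguyen and Pfister (2012)), where it is applied to monotone systems. The geometric weights recall Rubinstein (1989). Our inequality needs no monotonicity. It also holds for many small groups at once, so that one group at the maximizer prevails over all the others.

Section 4 uses this to prove the approximate results. A random start puts a few small groups at the maximizer, and the matching shelters them and amplifies their influence. The effect is similar in spirit to the amplifiers of natural selection of Lieberman, Hauert and Nowak (2005), although the process is quite different.

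Section 5 deals with the obstacle to exact selection. A close-knit group shelters an inferior equilibrium as readily as the best one. We design groups that preserve the maximizer for as long as is needed, but give up anything else once the maximizer has spread.

## 2 The Model

The model is that of Ianni (1998), with roles assigned to players.

### 2.1 The game

The underlying game $G$ has $n\ge2$ roles, finite action sets $A_i$ and a common payoff function $\Pi:A=\prod_iA_i\to[0,1]$. This covers exact and weighted potential games, with $\Pi$ the normalized potential.[1] Let $\Pi^*=\max\Pi$. We say that $G$ has *gap* $\gamma\in(0,1]$ if it has a unique maximizer $a^*$ and $\Pi(a)\le\Pi^*-\gamma$ for all $a\ne a^*$.

**Definition 1 (Matching)** *A population is a set $\Omega$ of $N<\infty$ players, partitioned into roles $\Omega_1,\dots,\Omega_n$. A team is an element of $\prod_i\Omega_i$. A matching $\mu$ is a probability distribution over teams under which each player takes part with positive probability.*

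We specify a matching by nonnegative weights proportional to $\mu$. Their total is $W$, and $w(\omega)$ is the total weight of the matches that contain player $\omega$.

### 2.2 Equilibria

A state $x$ assigns an action $x_\omega$ to each player. The expected payoff in a match drawn from $\mu$ is $\Pi_\mu(x)$. Let $U_\omega(b,x)$ be the expected payoff of $\omega$ from action $b$, conditional on being matched. Her *regret* is
$$r_\omega(x)=\max_bU_\omega(b,x)-U_\omega(x_\omega,x).$$
The weighted shortfall and weighted regret of the population are
$$L(x)=W\,[\Pi^*-\Pi_\mu(x)],\qquad R(x)=\sum_\omega w(\omega)\,r_\omega(x).$$

**Definition 2 (Equilibrium)** *A state $x$ is an equilibrium if $R(x)=0$.*

An equilibrium induces a correlated equilibrium of $G$ (Mailath, Samuelson and Shaked (1997); Ianni (1998), Proposition 2).

If $\omega$ alone switches to $b$, then $L$ falls by exactly $w(\omega)[U_\omega(b,x)-U_\omega(x_\omega,x)]$.

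### 2.3 Learning Processes

**Definition 3 (Random start)** *The initial actions are independent, and the players of role $i$ draw theirs from a common distribution $\rho_i$. We write $\pi$ for the probability that a given team starts at a maximizer of $\Pi$.*

If the $\rho_i$ are uniform, then $\pi\ge1/\sharp A$.

Under *myopic best reply* (MBR), one player is drawn uniformly in each period, independently of the past. She adopts a best reply to the current state, with ties broken in any way. Thus $L$ never rises, and
$$E[L(x_{t+1})\mid x_0,\dots,x_t]=L(x_t)-R(x_t)/N. \tag{1}$$

Summing (1) gives $E[\sum_tR(x_t)\mid x_0]\le NW$. This has two consequences. Since $R$ takes finitely many values, almost surely all states from some date onwards are equilibria. And if $\tau$ is a stopping time with $R(x_t)\ge g>0$ for all $t<\tau$, then
$$E[\tau\mid x_0]\le NW/g. \tag{2}$$

## 3 Characterization of Equilibria

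Our matchings are assembled from one kind of component. Its basis is a way of drawing $n$ nearby points on a line.

**Definition 4 (Ladder)** *For $h\in(0,1/2]$ put $p=1-h$, $q=1+h-h^2$ and $M=\lceil h^{-2}\rceil$. The $h$-ladder is the probability distribution $\lambda$ on $\mathbb Z^n$ with*
$$\lambda(z)\ \propto\ p^{\max z}\,q^{\min z}\quad\text{if }1\le\max z\le M,$$
*and $\lambda(z)=0$ otherwise.*

For fixed $n$, the points lie at distances of order $1/h$ from each other, on a line of length about $1/h^2$. Their weight declines slowly along the line. Occasionally one of them falls at or below zero.

**Definition 5 (Block)** *A block has parameters $K\ge1$, $\delta\in(0,1]$ and $\beta\in[0,1/2]$. Set $h=\delta/(8n)$ and $M=\lceil h^{-2}\rceil$. Its players, all distinct, are:*

- *$K$ teams of leaders;*
- *one team of readers, if $\beta>0$;*
- *in each role, one follower for every vector in $\{1,\dots,M\}^K$.*

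*To form a match, draw $z^1,\dots,z^K$ independently from the $h$-ladder. The address of role $i$ is $(z_i^1,\dots,z_i^K)$. If all its entries are positive, the role goes to the follower with that address. Otherwise it goes to the role-$i$ member of leader team $k$, where $k$ is the first index with $z_i^k\le0$. Finally, independently and with probability $\beta$, one uniformly chosen role is handed to its reader.*

These names describe positions in the matching and have no behavioural content. In a match drawn from the block, each reader takes part with probability $\beta/n$. Each leader takes part with probability at most $\delta$, by Lemma 1 in the Appendix.

We build matchings by adding weighted blocks. Leaders and readers may have other matches, but a follower is matched only within her own block.

For a block $B$, let $D_B(x)$ be the expected value of $\Pi^*-\Pi$ in a match drawn from $B$. Let $R_B(x)$ be the sum of its followers' regrets, each multiplied by her probability of taking part in such a match. If $B$ has weight $w$, then $R\ge wR_B$.

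**Proposition 1** *Take any game, any state and any leader team $k$ of a block $B$. Let $d_k$ be $\Pi^*$ minus the payoff of the profile played by that team. Then*
$$R_B\ \ge\ h^2\,\big[\,D_B-3d_k-3\beta-3(n+1)(K-1)\delta\,\big]. \tag{3}$$
*If all the leader and reader teams of $B$ play the same maximizer, then*
$$R_B\ \ge\ h^2D_B. \tag{4}$$

Proof. In the Appendix.

To see the idea, suppose team $k$ plays a maximizer. Imagine that every follower copies the player one step closer to that team. The whole pattern of play slides away from the team, and the space left behind is filled with optimal matches. Because the weights decline along the line, the shortfall shrinks.

That is a joint deviation, which equilibrium does not exclude. However, players in the same role never meet, so the gain when one role makes this move is a sum of individual gains. The ladder is chosen so that the $n$ single-role gains add up to at least a fixed fraction of the shortfall, up to the errors in (3). Copying is only a device in the proof. No player is assumed to imitate.[2]

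The next result lets a block pass its convention on to its readers.

**Proposition 2** *Let $G$ have gap $\gamma$, and let $B$ be a block of weight $w$ with $0<\beta\le\gamma^2/100$. Suppose that each reader's matches outside $B$ have total weight at most $w\beta^2/n$. In any state with $D_B\le8\beta$, action $a_i^*$ gives the reader of role $i$ at least $\gamma/2$ more than any other action.*

Proof. In the Appendix.

The familiar matchings do not behave in this way.

**Example 1** Let $n=2$, let the actions be $a,b,c$ in both roles, and let
$$\Pi=\frac1{20}\begin{bmatrix}20&0&8\\0&18&13\\8&13&0\end{bmatrix}.$$
The maximizer is $(a,a)$. The game is not supermodular under any ordering of the actions: row $a$ minus row $b$ ranks the columns $b<c<a$, while row $b$ minus row $c$ ranks them $a<b<c$.

Action $b$ is the unique best reply whenever the shares of $a$ and $c$ are each at most $0.34$. A large, uniformly matched population with uniform initial actions therefore goes to $b$ with probability close to one.

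Now place the players on a circle, with roles alternating, and match nearest neighbours with equal weights. Take alternating stretches of $a$ and $b$, each of length at least two, separated by single players using $c$. This is a strict equilibrium, however long the stretches of $a$ are. The induced correlated equilibrium is not a Nash equilibrium, and the maximizer does not spread.

## 4 Can best replies come close to the best equilibrium?

Take a block with many leader teams, and let the members of each team meet mostly one another. A team that happens to start at a maximizer then retains a nearly maximal payoff. By (3), one such team is enough, whatever the others do.

**Theorem 1** *Fix $n$, a positive integer $s$ and $\varepsilon\in(0,1)$. There is a matching, depending only on these, with the following property. For every game with $\sharp A\le s$ and every random start with $\pi\ge1/s$, with probability at least $1-\varepsilon$ the initial state $x_0$ is such that:*

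*(a) every equilibrium reached from $x_0$ by unilateral moves that do not lower the mover's payoff has $\Pi_\mu\ge\Pi^*-\varepsilon$;*

*(b) under MBR,*
$$E[\Pi^*-\Pi_\mu(x_t)\mid x_0]\le\varepsilon+e^{-t/(NT)},$$
*where $T$ is bounded by a polynomial in $n$, $s$ and $1/\varepsilon$.*

Proof. In the Appendix.

Part (a) allows better replies and any order of revision. There may be many maximizers, and they need not be strict equilibria. The cost of this generality is a population exponential in $s$.

With a unique maximizer, the teams can instead be compared two at a time, with Proposition 2 carrying the outcome of one comparison into the next.

**Theorem 2** *Fix $n$, a positive integer $s$, $\varepsilon\in(0,1)$ and $\gamma\in(0,1]$. There is a matching, depending only on these, with*
$$N\le s\cdot\mathrm{poly}(n,1/\gamma,1/\varepsilon)$$
*and the following property. For every game with gap $\gamma$ and every random start with $\pi\ge1/s$, with probability at least $1-\varepsilon$ the initial state is one from which MBR almost surely reaches $\Pi_\mu\ge\Pi^*-\varepsilon$ and stays there. From such a state the expected number of periods required is at most $s^2\cdot\mathrm{poly}(n,1/\gamma,1/\varepsilon)$.*

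Proof. In the Appendix.

With $m$ actions per role and a uniform start, the population in Theorem 2 grows like $m^n$ when the other parameters are fixed. This rate cannot be improved by more than a factor of $m$.

**Proposition 3** *For every $m\ge2$ there is a game with $m$ actions per role, $\Pi^*=1$ and gap $1/2$, such that under any matching of $N$ players, MBR from a uniform start satisfies*
$$\Pr\big[\lim_t\Pi_\mu(x_t)>1/2\big]\le 2nN/m^{n-1}.$$

Proof. In the Appendix.

## 5 Can everyone be brought to play it?

The matchings of Section 4 can leave a small minority behind. A team that starts at an inferior strict equilibrium may remain there for ever. Tying each team closely to the majority would not solve the problem, since the majority would then wipe out the good teams before learning from them.

We therefore replace each sheltered team by a block, called a *cell*. By Proposition 1, a cell is converted when its leaders play $a^*$. In the other direction, a cell that starts at $a^*$ is hard to dislodge, because its followers never lower its average payoff and its leaders carry little weight. Each cell reports to a large block, the *hub*, which carries almost all the weight. The hub reports back to the cells.

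One difficulty remains. The hub learns slowly, and meanwhile it may send many changing reports whose small effects on a good cell accumulate. We cannot offset this by enlarging the cells. Larger cells are less likely to start at $a^*$, so more of them are needed, and our bound on the hub's learning time grows in turn.

The remedy is a third block, a *buffer*, on the path from the hub to each cell. It has little weight relative to the cell, so its initial state is harmless. It can therefore be made as long as we please, and its leaders as light as we please, without affecting the chance that the cell starts at $a^*$.

Write $x^*$ for the state in which every player of each role $i$ plays $a_i^*$. It is a strict equilibrium, hence absorbing.

**Theorem 3** *For each $n\ge2$ and each integer $s\ge100$ there is a matching $\mu_s$, depending only on $n$ and $s$, with the following property. For every game with gap $\gamma\ge10/\sqrt s$ and every random start with $\pi\ge1/s$,*
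$$\Pr[\text{MBR is absorbed at }x^*]\ \ge\ 1-2/s.$$

Proof. In the Appendix.

**Corollary 1** *Take any finite $n$-player exact or weighted potential game with a unique potential maximizer $a^*$, and any random start with full support. Under $\mu_s$,*
$$\lim_{s\to\infty}\Pr[\text{MBR is absorbed at }x^*]=1.$$
*No other action profile is selected in this sense from every full-support random start, by any sequence of matchings.*

Proof. In the Appendix.

This is the outcome that Ianni (1998, Corollary 2) obtains from vanishing logit mistakes. Here the limit is taken over matchings, and every revision is an exact best reply. Some limit is unavoidable: if $G$ has a second strict equilibrium, a finite population starts there with positive probability and never leaves.

## 6 Conclusions

A general matching enlarges the set of states at which learning can stop, because it acts as a correlation device. The same generality makes it possible to control where learning stops. In potential games with a unique maximizer, a suitable matching and some initial diversity select that maximizer, and the matching need not be tailored to the payoffs.

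Our matchings are designed, and their weights are very unequal. We do not claim that naturally occurring networks behave like them. Three questions remain open. Can the same selection be obtained when all permitted matches have equal probability? Can exact selection be achieved with a population polynomial in $\sharp A$ and $1/\gamma$? And can the gap assumption be removed from Theorem 2?

## Appendix

We begin with the properties of the ladder. Let $e_i$ denote the $i$th unit vector.

**Lemma 1** *The $h$-ladder is well defined. If $z$ has this distribution, then:*

*(a) $\Pr[\max z=j]\le3h^2$ and $\Pr[z_i=j]\le3h^2$ for all $i,j$, and $\Pr[\min z\le0]\le8nh$;*

*(b) for every $f:\mathbb Z^n\to[0,1]$,*
$$\sum_{i=1}^nE[f(z)-f(z-e_i)]\ \ge\ h^2\Big[Ef(z)-3\sup_{\max y=0}f(y)\Big].$$

**Proof of Lemma 1**

(a) Put $u=\max z$, $v=z-u(1,\dots,1)$ and $r=-\min v$. The weight of $z$ is $(pq)^uq^{-r}$.

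The number of integer vectors $v$ with $\max v=0$ and $\min v\ge-j$ is $(j+1)^n-j^n$. We use Euler's identity
$$\sum_{j\ge0}(j+1)^nt^j=\frac{P_n(t)}{(1-t)^{n+1}},$$
where the Eulerian polynomial $P_n$ has degree $n-1$ and nonnegative coefficients. Taking differences twice gives
$$\sum_{v:\,\max v=0}t^{r}=\frac{P_n(t)}{(1-t)^{n-1}}.$$
This is finite at $t=1/q<1$. So the ladder is well defined, and $u$ and $v$ are independent. Logarithmic differentiation at $t=1/q$ gives
$$E\,r=\frac{tP_n'(t)}{P_n(t)}+\frac{(n-1)t}{1-t}\le\frac{n-1}{1-t}=\frac{(n-1)q}{q-1}\le\frac{5(n-1)}{2h},$$
since $q\le5/4$ and $q-1\ge h/2$.

Next, $pq=1-\kappa$ with $\kappa=2h^2-h^3\in[3h^2/2,\,2h^2]$. Hence
$$\Pr[u=j]\le\frac{\kappa}{1-(1-\kappa)^M}\le\frac{2h^2}{1-e^{-3/2}}<3h^2.$$
Conditioning on $v$ gives the same bound for $z_i=u+v_i$. It also gives
$$\Pr[\min z\le0]=\Pr[u\le r]\le3h^2E\,r\le8nh.$$

(b) We have
$$\sum_iEf(z-e_i)=\sum_yf(y)\sum_i\lambda(y+e_i).$$
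Suppose $1\le\max y\le M$. The ratio $\lambda(y+e_i)/\lambda(y)$ is at most $p$ if $y_i$ is a largest entry. It equals $q$ if $y_i$ is the unique smallest entry, and it equals $1$ otherwise. The first two cases are exclusive because $n\ge2$. At least one index falls in the first case and at most one in the second. Therefore
$$\sum_i\lambda(y+e_i)\le\big[n-h+(h-h^2)\big]\lambda(y)=(n-h^2)\lambda(y).$$

The terms with $\max y=0$ have total coefficient at most $\Pr[\max z=1]\le3h^2$, because each $z$ equals $y+e_i$ for at most one such pair $(y,i)$. All other terms vanish. Thus
$$\sum_iEf(z-e_i)\le(n-h^2)Ef(z)+3h^2\sup_{\max y=0}f(y).\qquad∎$$

**Proof of Proposition 1**

Fix the state. For $z=(z^1,\dots,z^K)$ with all entries at most $M$, let $f(z)$ be the expected value of $\Pi^*-\Pi$ in the match formed from $z$. The expectation is over the final handover to a reader. Set $f=0$ elsewhere. Then $Ef(z)=D_B$.

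Let $z-e_i^k$ be the result of lowering $z_i^k$ by one, and put
$$\Delta=\sum_iE[f(z)-f(z-e_i^k)].$$

*Lower bound.* Condition on all $z^l$ with $l\ne k$, and apply Lemma 1(b) to $z^k$. With probability at least $1-(K-1)\delta$, all the conditioned entries are positive. In that case $\max z^k=0$ assigns every role to team $k$ before the handover, so that $f\le d_k+\beta$ at such points. Otherwise we use $f\le1$. Hence
$$\Delta\ge h^2\big[D_B-3(d_k+\beta)-3(K-1)\delta\big]. \tag{5}$$

*Upper bound.* Fix $i$, and use the same handover draw for $z$ and $z-e_i^k$. The two matches can differ only in role $i$. There are three cases.

(i) Role $i$ is handed to the reader. The two matches coincide.

(ii) Role $i$ is played by a follower $\omega$ in the match formed from $z$. The lowered address belongs to a player $\omega'$ who is determined by $\omega$ alone. Conditional on $\omega$ playing, the expected difference in shortfall is
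$$U_\omega(x_{\omega'},x)-U_\omega(x_\omega,x)\le r_\omega(x),$$
because $\omega$ has no matches outside the block.

(iii) Role $i$ is played by a leader. The lowered address belongs to the same leader unless $z_i^k=1$ and $z_i^l\le0$ for some $l\ne k$. By independence and Lemma 1(a), that event has probability at most $3h^2(K-1)\delta$.

Summing over roles,
$$\Delta\le R_B+3nh^2(K-1)\delta. \tag{6}$$
Inequalities (5) and (6) give (3).

Finally, suppose all leader and reader teams play the same maximizer. Then $f=0$ whenever $\max z^k=0$, since no follower takes part in such a match. So $\Delta\ge h^2D_B$. A change of leader in case (iii) changes no action, so $\Delta\le R_B$. This proves (4). ∎

**Proof of Proposition 2**

Before the handover, a match drawn from $B$ plays a profile other than $a^*$ with probability at most
$$\frac{D_B}{(1-\beta)\gamma}\le\frac{9\gamma}{100}.$$
The handover is independent of this match. The same bound therefore holds for the probability that the reader of role $i$, when matched in $B$, faces something other than $a_{-i}^*$.

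Her matches in $B$ have weight $w\beta/n$, so her other matches make up a fraction at most $\beta\le\gamma/100$ of her total. Overall she faces $a_{-i}^*$ with probability at least $1-\gamma/10$. The advantage of $a_i^*$ over any other action is thus at least
$$(1-\gamma/10)\gamma-\gamma/10\ge\gamma/2.\qquad∎$$

**Proof of Theorem 1**

Put
$$\eta=\varepsilon/5,\qquad K=\lceil s\ln(1/\varepsilon)\rceil,\qquad\delta=\frac{\eta^2}{3(n+1)Ks}.$$
Take one block $B$ with parameters $(K,\delta,0)$ and weight $1$. For each leader team, add weight $\eta/K$ on the match consisting of that team.

The teams are disjoint. So with probability at least $1-(1-1/s)^K\ge1-\varepsilon$, some team $k$ starts at a maximizer. Fix such an initial state.

The function $\Pi$ takes at most $s-1$ values below $\Pi^*$. Hence one of the $s$ intervals
$$\big[\Pi^*-j\eta/s,\ \Pi^*-(j-1)\eta/s\big),\qquad j=1,\dots,s,$$
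contains none of them. The payoff of team $k$ starts above this interval. A member whose move took it below the interval would lose more than $(\eta/K)(\eta/s)$ in weighted payoff on the team's own match. She would gain at most $\delta<\eta^2/(Ks)$ in the block. No such move occurs, and so $d_k\le\eta$ at all times.

Now $3(n+1)K\delta\le\eta$ and $L\le D_B+\eta$. By (3), at all times,
$$R\ge h^2(D_B-4\eta)\ge h^2(L-\varepsilon).$$
Also $\Pi^*-\Pi_\mu\le L$, since $W\ge1$. Setting $R=0$ proves (a).

Under MBR, equation (1) gives
$$E[L(x_t)-\varepsilon\mid x_0]\le(1-h^2/N)^t\,(L(x_0)-\varepsilon).$$
Since $L(x_0)-\varepsilon\le1$, part (b) follows with $T=h^{-2}=(8n/\delta)^2$. ∎

**Proof of Theorem 2**

Put
$$\beta=\min\{\gamma^2/100,\ \varepsilon/12\},\quad\delta=\beta^2/n,\quad J=\lceil s\ln(1/\varepsilon)\rceil,\quad\ell=\lceil2J/\varepsilon\rceil.$$
Take disjoint teams $S_1,\dots,S_\ell$ and $Q_0,\dots,Q_\ell$. For $k=1,\dots,\ell$, let $B_k$ be a block with parameters $(2,\delta,\beta)$ and weight $1$. Its leaders are $S_k$ and $Q_{k-1}$, and its readers are $Q_k$. Add weight $\beta$ on the match consisting of $S_k$. Then
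$$\ell\le W\le2\ell,\qquad N=n(\ell M^2+2\ell+1),$$
where $M=\lceil h^{-2}\rceil$ and $h=\beta^2/(8n^2)$. This is the stated population size.

With probability at least $1-\varepsilon$, some $S_j$ with $j\le J$ starts at $a^*$. It stays there, because a deviating member would lose at least $\gamma\beta$ in weighted payoff and gain at most $\delta<\gamma\beta$.

Consider a state in which $S_j$ plays $a^*$ and $R\le\beta h^2$. Suppose a leader team of $B_k$ plays $a^*$. Since $3(n+1)\delta\le\beta$, inequality (3) gives $D_{B_k}\le5\beta$. Each member of $Q_k$ has weight at most $\delta=\beta^2/n$ outside $B_k$, so Proposition 2 applies. A member not playing her part of $a^*$ would contribute at least $(\beta/n)(\gamma/2)>\beta h^2$ to $R$, which is impossible. So $Q_k$ plays $a^*$.

By induction, $D_{B_k}\le5\beta$ for all $k\ge j$. Therefore
$$\Pi^*-\Pi_\mu=\frac LW\le\frac{J+5\beta\ell+\beta\ell}{\ell}\le\varepsilon.$$
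By (2), a state with $R\le\beta h^2$ is reached in expected time at most $2\ell N/(\beta h^2)$. The average payoff never falls afterwards. ∎

**Proof of Proposition 3**

Mark one action in each role. Let $\Pi=1$ if all $n$ players use their marked actions, and $\Pi=(n-k)/(2n)$ if exactly $k<n$ of them do. This game has gap $1/2$.

Let $\theta_\omega$ be the probability that all the opponents of $\omega$ use marked actions, conditional on her being matched. Her marked action yields $\theta_\omega-1/(2n)$ more than any unmarked one.

Initially $E\theta_\omega=m^{1-n}$. By Markov's inequality and a union bound, all players have $\theta_\omega<1/(2n)$ except with probability at most $2nNm^{1-n}$. In that case every revising player chooses an unmarked action, and no $\theta_\omega$ ever rises. Once everyone has revised, the average payoff is $1/2$. ∎

**Proof of Theorem 3**

*Construction.* Put $\beta=1/s$, so that $\beta\le\gamma^2/100$. Choose the remaining parameters in this order:
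$$\delta_C=\frac{\beta^3}{n},\qquad M_C=\Big\lceil\Big(\frac{8n}{\delta_C}\Big)^2\Big\rceil,\qquad K=s^{M_C+3},\qquad c=\frac{\beta}{2K},$$
$$\delta_H=\frac{c\beta^2}{n},\qquad h_H=\frac{\delta_H}{8n},\qquad\delta_B=\frac{\beta^2h_H^2}{n}.$$

Take disjoint teams $F$, $I_1,\dots,I_K$ and $O_1,\dots,O_K$. The matching $\mu_s$ is the sum of the following blocks, with one buffer and one cell for each $k=1,\dots,K$.

| Block | Parameters | Weight | Leaders | Readers |
|---|---|---|---|---|
| hub $H$ | $(K,\delta_H,\beta)$ | $1$ | $O_1,\dots,O_K$ | $F$ |
| buffer $B_k$ | $(1,\delta_B,\beta)$ | $c\beta$ | $F$ | $I_k$ |
| cell $C_k$ | $(1,\delta_C,\beta)$ | $c$ | $I_k$ | $O_k$ |

The weight condition of Proposition 2 holds for every block:

- a member of $F$ has weight at most $Kc\beta\delta_B\le\beta^2/n$ outside $H$;
- a member of $I_k$ has weight at most $c\delta_C=(c\beta)\beta^2/n$ outside $B_k$;
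- a member of $O_k$ has weight at most $\delta_H=c\beta^2/n$ outside $C_k$.

The buffers and cells have total weight $Kc(1+\beta)\le\beta$. Thus
$$D_H\le L\le D_H+\beta,\qquad W\le1+\beta. \tag{7}$$
We also have $3(n+1)K\delta_H=3(n+1)\beta^3/(2n)\le\beta$.

*Step 1: some cell starts at $a^*$.* Each cell has $M_C+2$ players in each role, and different cells have no player in common. All the players of a given cell start at $a^*$ with probability $\pi^{M_C+2}\ge s^{-M_C-2}$. So, except with probability at most $e^{-s}$, this happens for some cell $C_k$. Fix such an initial state and such a $k$.

*Step 2: that cell survives many revisions by $F$.* Let $J_t$ be the number of revision opportunities received by members of $F$ in the first $t$ periods. Put
$$\Psi=D_{C_k}+\beta D_{B_k}.$$
We claim that, as long as $J_t\le1/\delta_B$, team $O_k$ plays $a^*$ and
$$\Psi(x_t)\le\beta+\beta\delta_BJ_t\le2\beta. \tag{8}$$

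This holds at $t=0$, where $D_{C_k}=0$. Assume it at $t$, and consider the next player to revise.

- If she belongs to $O_k$, she keeps her action, by Proposition 2 and $D_{C_k}\le2\beta$.
- If she belongs to $I_k$, or is a follower of $C_k$ or $B_k$, all her matches lie in those two blocks. The change in $c\Psi$ equals the change in $L$, which is not positive.
- If she belongs to $F$, she changes $D_{B_k}$ by at most $\delta_B$ and leaves $D_{C_k}$ unchanged.
- Any other player leaves $\Psi$ unchanged.

The claim follows by induction.

*Step 3: the hub learns in time.* Let $\tau$ be the first date at which $L\le8\beta$ or $J_t>1/\delta_B$. For $t<\tau$, team $O_k$ plays $a^*$ by Step 2. Applying (3) to the hub and using (7),
$$R\ge h_H^2(D_H-4\beta)\ge h_H^2(L-5\beta)\ge3\beta h_H^2.$$
By (2), $E\tau\le N/(\beta h_H^2)$.

In each period a member of $F$ is drawn with probability $n/N$, independently of the past. Hence
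$$EJ_\tau=\frac nN\,E\tau\le\frac{n}{\beta h_H^2}.$$
Markov's inequality gives
$$\Pr[J_\tau>1/\delta_B]\le\frac{n\delta_B}{\beta h_H^2}=\beta.$$
So with probability at least $1-\beta$ we have $L\le8\beta$ at date $\tau$, and therefore at all later dates.

*Step 4: the only equilibrium with $L\le8\beta$ is $x^*$.* In such an equilibrium $D_H\le8\beta$, so $F$ plays $a^*$ by Proposition 2. For every $j$, inequality (3) then gives $D_{B_j}\le3\beta$, so $I_j$ plays $a^*$. In turn (3) gives $D_{C_j}\le3\beta$, so $O_j$ plays $a^*$.

All leader and reader teams of all blocks now play $a^*$. By (4), every block has zero shortfall. The maximizer is unique and every player is matched with positive probability, so the state is $x^*$.

Almost surely the process is eventually in equilibrium. By Steps 1, 3 and 4, it is absorbed at $x^*$ except with probability at most $e^{-s}+\beta\le2/s$. ∎

**Proof of Corollary 1**

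Normalize the potential to take values in $[0,1]$. The game has some gap $\gamma>0$, and full support gives $\pi>0$. Theorem 3 applies for all $s\ge\max\{100/\gamma^2,\,1/\pi\}$, which proves the first assertion.

For the second, suppose some sequence of matchings selects a profile $b$ from every full-support random start. Under any matching, the expected initial average payoff is the expectation of $\Pi$ under $\rho_1\times\dots\times\rho_n$. The average payoff never falls, so $\Pi(b)$ is at least this expectation. Letting each $\rho_i$ concentrate on $a_i^*$ gives $\Pi(b)=\Pi^*$, that is, $b=a^*$. ∎

## Notes

[1] In a weighted potential game (Monderer and Shapley (1996)), the payoff differences of each role are a fixed positive multiple of the differences in the potential. Replacing payoffs by the potential, and rescaling it to $[0,1]$, changes neither best nor better replies under any matching. Statements about average payoff then refer to average potential.

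[2] Inequality (4) is a discrete counterpart of the Polyak–Łojasiewicz condition in optimization: the improvement available locally is at least proportional to the distance from the optimal value. The underlying game need satisfy nothing of the kind. The property comes from the matching and the actions of the leaders and readers.
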